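\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{hypothesis}{Standing assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\md}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\svb}{\mathfrak{S}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\si}{{\textstyle\sum_i}\,}
\DeclareMathOperator{\diag}{diag}

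\begin{document}

\title{\bf Two-sided solvability criteria with universal constants for an indefinite Riccati equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Riccati equation of stochastic linear-quadratic control with bounded deterministic coefficients and indefinite weights. Starting from weights whose solution is known, we ask how far they can be lowered in a given nonnegative direction. Two linear matrix ODEs determine this margin up to the factor $(2d+1)^2$, where $d$ is the state dimension. The factor is sharp and depends neither on the horizon nor on the coefficients. With $2n$ linear ODEs the factor is at most $\cosh^2(16n^{-1}\log(2d+1))$, which yields a necessary and sufficient condition of solvability. For one Wiener process, an invertible control matrix in the diffusion, a positive terminal weight and nonpositive running weights, the criteria require no previously known solution.
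\bigskip

\noindent{\bf Key words.} indefinite Riccati equation, solvable set, Lyapunov equation, best constant, moment sequence
\bigskip

\noindent{\bf MSC 2020 Subject Classification.} 34A12, 49N10, 93E20
\end{abstract}

\section{Introduction}

The subject of this paper is the existence, on a whole interval $[0,T]$, of a solution to the Riccati equation
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+A^\top P+PA+\si C_i^\top PC_i+Q=\Theta^\top K\Theta,\qquad P(T)=G,\\
&K:=R+\si D_i^\top PD_i\gg0,\qquad
\Theta:=-K^{-1}\bigl(B^\top P+\si D_i^\top PC_i\bigr),
\end{aligned}\right.
\end{equation}
where $i$ runs from $1$ to $m$. We write $\Sym^d$ for the symmetric $d\times d$ matrices. Relations between functions of time hold almost everywhere, and $K\gg0$ means that $K\ge\delta I$ for some $\delta>0$.

\begin{hypothesis}
The data are deterministic, $G\in\Sym^d$, and
\begin{gather*}
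A,C_i\in L^\infty(0,T;\R^{d\times d}),\qquad B,D_i\in L^\infty(0,T;\R^{d\times k}),\\
Q\in L^\infty(0,T;\Sym^d),\qquad R\in L^\infty(0,T;\Sym^k).
\end{gather*}
\end{hypothesis}

A solution is a Lipschitz function $P:[0,T]\to\Sym^d$. By Gronwall's inequality there is at most one. The equation comes from the linear-quadratic (LQ) problem of minimizing
\begin{equation}\label{cost}
\E\Bigl\{\int_0^T(u^\top Ru+x^\top Qx)\,\md t+x(T)^\top Gx(T)\Bigr\}
\end{equation}
over adapted square-integrable controls $u$, where
\begin{equation}\label{state}
\md x=(Ax+Bu)\,\md t+\si(C_ix+D_iu)\,\md w^i_t
\end{equation}
and $w$ is an $m$-dimensional Wiener process. When $P$ exists, the feedback $u=\Theta x$ is optimal.

For $R\gg0$ and $Q,G\ge0$ existence is classical (see~\cite{YZ}). Chen--Li--Zhou~\cite{CLZ} found that $R$ may be negative, though not arbitrarily so. Several exact reformulations of solvability are now available: the existence of a subsolution~\cite{ACMZ,Du15}, a uniform bound on all quasi-linearization iterates~\cite{Du13}, and uniform convexity of the cost~\cite{SLY}. See~\cite{SXY} for random coefficients and~\cite{ZYM} for degenerate problems. Each of these reformulations involves an unknown function or infinitely many checks.

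An explicit condition was given by Du~\cite[Theorem~1.1]{Du13}. Let $m=1$, $k=d$, $D$ be invertible, $G>0$ and $0<\alpha<1$, and write $\lambda_*$ for the least eigenvalue. Put
\[
\lambda_\alpha=\lambda_*\bigl(A^\top+A+C^\top C-(1-\alpha)^{-1}(B+C^\top D)(D^\top D)^{-1}(B+C^\top D)^\top\bigr).
\]
Du's condition is that
\begin{equation}\label{du}
R\ge-\alpha\varphi D^\top D,\quad\text{where}\quad
\dot\varphi+\lambda_\alpha\varphi+\lambda_*(Q)=0,\quad\varphi(T)=\lambda_*(G),\quad\varphi>0.
\end{equation}
It was extended in~\cite[Theorem~3.7]{Du15} to time-dependent $\alpha$, several noises and random coefficients. That paper points out that the criterion remains rough in higher dimensions. In fact it can miss the true threshold by a factor exponential in $T$ (Example~\ref{ex1}).

We give conditions that also rest on linear ODEs, but are necessary as well as sufficient up to a factor depending on $d$ alone. In the setting of \eqref{du} the result is as follows.

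\begin{theorem}\label{thm1}
Let $m=1$, $k=d$, $G>0$, and let $D$ have a bounded inverse. Let $N,M\in L^\infty(0,T;\Sym^d)$ be nonnegative. Put $\tilde B=BD^{-1}$ and $\tilde A=A-\tilde BC$, and solve in turn the linear ODEs
\begin{align*}
&\dot\Sigma-\tilde A\Sigma-\Sigma\tilde A^\top+\tilde B\Sigma\tilde B^\top=0,&&\Sigma(T)=G^{-1},\\
&\dot\Xi-\tilde A\Xi-\Xi\tilde A^\top+\tilde B\Xi\tilde B^\top+\Sigma M\Sigma+V^\top NV=0,&&\Xi(T)=0,
\end{align*}
where $V=D^{-1}(C\Sigma+\Sigma\tilde B^\top)$. Let $a_0,b_0\ge0$ be the least constants such that
\[
N\le a_0^2\,D^\top\Sigma^{-1}D,\qquad \Xi\le b_0^2\,\Sigma\qquad\text{over }[0,T].
\]

{\rm(a)} If $a_0+2d\,b_0<1$, then \eqref{ric} is solvable for all $R\ge-N$ and $Q\ge-M$, and $P\ge(1-\frac1{2d})\Sigma^{-1}$.

{\rm(b)} If \eqref{ric} is solvable for $R=-N$ and $Q=-M$, then $\max\{a_0,b_0\}<1$.

{\rm(c)} For $d\ge2$, the solvability assertion in {\rm(a)} is false if the coefficient $2d$ is replaced by a number less than $2d-2$.
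\end{theorem}

Since $a_0^2$ and $b_0^2$ are homogeneous of degree one in $(N,M)$, the theorem locates the boundary of solvability on every ray $(-\rho N,-\rho M,G)$ within the factor $(2d+1)^2$. Theorem~\ref{thm2} gives such an estimate for arbitrary system data and any solvable starting weights, and there the coefficient $2d$ is exactly optimal. Theorem~\ref{thm3} then closes the gap between the two conditions: $O(\eps^{-1/2}\log(2d+1))$ linear ODEs locate the boundary with relative error $\eps\in(0,1)$, whatever the horizon and the coefficients. Random coefficients are not treated here.

The method has its origin outside control theory. For scalar Riccati equations with $C=D=0$, two-sided tests of this type go back to Opial~\cite{Op}. To handle matrices we use the family $(X+sY)^{-1}$ and its rational dependence on $s$. This device is taken from the proof of the matrix-weighted Carleson embedding theorem by Culiuc--Treil~\cite{CT}, who credit the parameter to Nazarov. Kraus--Moucha--Roth~\cite{KMR} lowered the constant of that theorem to $4d^2$ by a Chebyshev-type inequality, and our Lemma~\ref{lem-int} is a quadrature version of their step. A factor $2d$ also occurs in the matrix Hardy inequality of~\cite{Har}, and in the bound of the $H^\infty$ norm of a deterministic time-invariant system by its Hankel norm~\cite{Gl}. What we add is an explicit subsolution of the constrained equation \eqref{ric}, the resulting two-sided criteria with their sharpness, and the passage from these to an exact criterion with a universal error bound.

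Section~2 states the general results and proves Theorem~\ref{thm1}(a),(b). Section~3 proves the general estimates by means of a moment expansion. The examples of Section~4 compare our condition with \eqref{du} and establish all the sharpness assertions.

\section{Main results}

We keep the system data fixed and, following~\cite{Du13}, denote by $\svb$ the \emph{solvable set} of all triples $(R,Q,G)$ for which \eqref{ric} has a solution.

\begin{definition}
A \emph{direction} is a triple $(N,M,H)$ of nonnegative weights. The \emph{margin} of a benchmark $(R,Q,G)\in\svb$ in this direction is
\[
\rho_*=\sup\{\rho\ge0:(R-\rho N,\,Q-\rho M,\,G-\rho H)\in\svb\}.
\]
\end{definition}

The set in braces equals $[0,\rho_*)$, and $0<\rho_*\le\infty$. Indeed, it is an interval by Lemma~\ref{lem-known}(b) below. It is relatively open by continuous dependence, because in a tube around a solution the equation is Lipschitz in $(P,\rho)$, uniformly in $t$.

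Fix a benchmark, with $P,K,\Theta$ as in \eqref{ric}, and a direction. Write
\[
\Phi(F,U)=(A+BU)^\top F+F(A+BU)+\si(C_i+D_iU)^\top F(C_i+D_iU).
\]
Let $Z_0=K^{-1}$, and define $X_j,Z_j$ for $j\ge0$ successively by
\begin{equation}\label{rec}
\begin{aligned}
&\dot X_0+\Phi(X_0,\Theta)+M+\Theta^\top N\Theta=0,&&X_0(T)=H,\\
&\dot X_{j+1}+\Phi(X_{j+1},\Theta)+\sum_{l_1+l_2+l_3=j}L_{l_1}^\top Z_{l_2}L_{l_3}=0,&&X_{j+1}(T)=0,\\
&Z_{j+1}=K^{-1}\sum_{l=0}^jN_lZ_{j-l},
\end{aligned}
\end{equation}
where, with Kronecker's symbol $\delta_{j0}$,
\[
L_j=B^\top X_j+\si D_i^\top X_j(C_i+D_i\Theta)+\delta_{j0}N\Theta,\qquad
N_j=\si D_i^\top X_jD_i+\delta_{j0}N.
\]
Each step is one linear ODE, always with the same operator. Our first general result uses two of them.

\begin{theorem}\label{thm2}
For every benchmark and direction there are least constants $a,b\ge0$ such that $N_0\le a^2K$ and $X_1\le b^2X_0$ over $[0,T]$, and
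\begin{equation}\label{main}
\max\{a,b\}\le\rho_*^{-1/2}\le a+2d\,b.
\end{equation}
The upper bound is optimal. Given $d\ge1$ and $\bar a,\bar b>0$, the supremum of $\rho_*^{-1/2}$ over all horizons and data of state dimension $d$ with $a\le\bar a$, $b\le\bar b$ equals $\bar a+2d\,\bar b$.
\end{theorem}

Next put $W_j=\diag(X_j,Z_j)$. For $n\ge1$, let $\rho_n$ be the supremum of those $r\ge0$ for which the block matrix inequality
\begin{equation}\label{hankel}
\bigl(W_{j+l}-rW_{j+l+1}\bigr)_{j,l=0}^{n-1}\ge0
\end{equation}
holds over $[0,T]$. This number is computed from $2n$ linear ODEs. Since $Z_1=K^{-1}N_0K^{-1}$, we have $\rho_1=\max\{a,b\}^{-2}$. Theorem~\ref{thm2} thus gives $\rho_*\le\rho_1\le(2d+1)^2\rho_*$, with a sharp constant.

\begin{theorem}\label{thm3}
For every benchmark and direction the sequence $(\rho_n)$ is nonincreasing, and
\begin{equation}\label{rate}
\rho_*\le\rho_n\le c_{n,d}\,\rho_*,\qquad c_{n,d}:=\cosh^2\Bigl(\frac{16\log(2d+1)}{n}\Bigr).
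\end{equation}
Hence, for $\rho\ge0$, the triple $(R-\rho N,Q-\rho M,G-\rho H)$ belongs to $\svb$ if and only if $c_{n,d}\,\rho<\rho_n$ for some $n$. The order $n^{-2}$ of $c_{n,d}-1$ is optimal: in \eqref{rate}, $c_{n,d}$ cannot be replaced by a number less than $\cos^{-2}\frac{\pi}{2n+1}$.
\end{theorem}

The proofs of these two theorems are given in Sections~3 and~4. Here we construct the subsolution on which everything depends, and deduce Theorem~\ref{thm1}. For a Lipschitz function $F:[0,T]\to\Sym^d$ let
\[
\cI[F](x,u)=x^\top\dot Fx+2x^\top F(Ax+Bu)+\si(C_ix+D_iu)^\top F(C_ix+D_iu).
\]
This is the drift of $x^\top Fx$ along \eqref{state}. The differential equation in \eqref{ric} is equivalent to the identity
\begin{equation}\label{square}
\cI[P](x,u)+x^\top Qx+u^\top Ru=(u-\Theta x)^\top K(u-\Theta x).
\end{equation}
We call $F$ a \emph{subsolution} if $F(T)\le G$, $R+\si D_i^\top FD_i\gg0$, and $\cI[F](x,u)+x^\top Qx+u^\top Ru\ge0$ for all $x,u$. The following facts are known (cf.~\cite{YZ,ACMZ,Du13,Du15}). We recall the short proofs.

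\begin{lemma}\label{lem-known}
{\rm(a)} Let $U$ and $S$ be bounded, and $\dot F+\Phi(F,U)+S=0$. If $S\ge0$ and $F(T)\ge0$, then $F\ge0$. If moreover $F(T)>0$, then $F\gg0$.

{\rm(b)} If \eqref{ric} has a subsolution $F$, then it has a solution $P\ge F$. In particular, raising the weights preserves solvability and raises the solution.
\end{lemma}

\begin{proof}
(a) Start \eqref{state} at $x(t)=y$ with $u=Ux$. By It\^o's formula,
\[
y^\top F(t)y=\E\Bigl\{x(T)^\top F(T)x(T)+\int_t^Tx^\top Sx\,\md s\Bigr\}.
\]
For strict positivity note that $\E x(T)\ne0$ when $y\ne0$.

(b) Set $U_0=0$ and let $P_n$ solve
\[
\dot P_n+\Phi(P_n,U_{n-1})+Q+U_{n-1}^\top RU_{n-1}=0,\qquad P_n(T)=G.
\]
By (a), $P_n\ge F$. So $\cI[P_n](x,u)+x^\top Qx+u^\top Ru$ has a minimizer $u=U_nx$ with $U_n$ bounded, and the recursion continues. The minimum is nonpositive, so (a) gives $P_{n+1}\le P_n$. Thus $P_n$ and $U_n$ converge boundedly. Passing to the limit in the integrated equation gives a solution.
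\end{proof}

\begin{lemma}\label{lem-int}
For $j=1,\dots,d$ put
\[
\theta_j=\frac{(2j-1)\pi}{4d},\qquad s_j=\tan^2\theta_j,\qquad \omega_j=\frac1{2d^2\sin^2\theta_j}.
\]
Then $\sum_j\omega_j=1$. Let $f(s)=S(I+s\Lambda)^{-1}y$, where $\Lambda\in\Sym^d$, $0\le\Lambda\le I$, $y\in\R^d$, and $S$ is any matrix with $d$ columns. Then
\[
|f(0)|^2\le4d^2\sum\nolimits_j\omega_js_j|f(s_j)|^2.
\]
\end{lemma}

\begin{proof}
The points $z_j=\cos2\theta_j$ are the zeros of the Chebyshev polynomial $\mathsf T_d$, and $|\mathsf T_d'(z_j)|=d/\sin2\theta_j$. We have
\[
d^2\sum\nolimits_j\omega_j=\sum\nolimits_j(1-z_j)^{-1}=\mathsf T_d'(1)/\mathsf T_d(1)=d^2.
\]
By Cramer's rule, $\det(I+s\Lambda)f(s)$ is a polynomial in $s$ of degree less than $d$. Therefore
\[
g(z)=(1+s)^{1-d}\det(I+s\Lambda)f(s),\qquad z=\frac{1-s}{1+s},
\]
is a polynomial in $z$ of degree less than $d$. It satisfies $g(1)=f(0)$ and $|g(z_j)|\le(1+s_j)|f(s_j)|$. Lagrange interpolation at the $z_j$ gives
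\[
|f(0)|\le\sum_j\frac{|g(z_j)|}{|\mathsf T_d'(z_j)|(1-z_j)}
\le\sum_j\frac{|f(s_j)|}{d\sin\theta_j\cos\theta_j}
=2d\sum_j\omega_j\sqrt{s_j}\,|f(s_j)|.
\]
The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

The next proposition will be applied to two different systems. We therefore state it for arbitrary bounded measurable matrices $\hat A,\hat B,\hat C_i,\hat D_i,E,\bar E$ of compatible sizes, with $\hat A$ of size $d\times d$. For vectors $p,q_1,\dots,q_m,\eta$ define
\begin{align*}
\cD[F]&=p^\top\dot Fp-2p^\top F\bigl(\hat A^\top p+\si\hat C_i^\top q_i+E^\top\eta\bigr)+\si q_i^\top Fq_i+|\eta|^2,\\
\zeta&=\hat B^\top p+\si\hat D_i^\top q_i+\bar E^\top\eta.
\end{align*}
Also let $\hat\Phi(F)=\hat A^\top F+F\hat A+\si\hat C_i^\top F\hat C_i$.

\begin{proposition}\label{prp}
Let $X\gg0$ and $Y$ satisfy
\[
\dot X+\hat\Phi(X)+E^\top E=0,\qquad \dot Y+\hat\Phi(Y)+\hat L^\top\hat L=0,\quad Y(T)=0,
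\]
where $\hat L=\hat B^\top X+\si\hat D_i^\top X\hat C_i+\bar E^\top E$. Suppose that, for some $a,b>0$,
\[
\bar E^\top\bar E+\si\hat D_i^\top X\hat D_i\le a^2I,\qquad Y\le b^2X.
\]
Put $\gamma=a+2db$ and
\begin{equation}\label{F}
F=\frac a\gamma X^{-1}+\frac{2db}\gamma\sum_{j=1}^d\omega_j\bigl(X+s_jb^{-2}Y\bigr)^{-1}.
\end{equation}
Then $F(T)=X(T)^{-1}$, $F\ge(1-\frac1{2d})X^{-1}$, and
\begin{equation}\label{dual}
\cD[F]\ge\gamma^{-2}|\zeta|^2\qquad\text{for all }p,q_i,\eta.
\end{equation}
\end{proposition}

\begin{proof}
Lemma~\ref{lem-known}(a) gives $Y\ge0$, so $F$ is well defined. Its terminal value is clear. The lower bound follows from $(X+s_jb^{-2}Y)^{-1}\ge\cos^2\theta_j\,X^{-1}$ and $\sum_j\omega_j\cos^2\theta_j=1-\frac1{2d}$.

For $s\ge0$ put $F_s=(X+sY)^{-1}$ and $\xi_s=F_sp$. The equations of $X$ and $Y$ give
\[
p^\top\dot F_sp=2\xi_s^\top\hat A^\top p+\si\xi_s^\top\hat C_i^\top(X+sY)\hat C_i\xi_s+|E\xi_s|^2+s|\hat L\xi_s|^2.
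\]
Completing squares, we obtain
\begin{equation}\label{sos}
\cD[F_s]=\si\bigl|F_s^{1/2}\bigl(q_i-(X+sY)\hat C_i\xi_s\bigr)\bigr|^2+|\eta-E\xi_s|^2+s|\hat L\xi_s|^2.
\end{equation}
Now split
\[
\zeta=\hat L\xi_0+\zeta',\qquad \zeta'=\si\hat D_i^\top(q_i-X\hat C_i\xi_0)+\bar E^\top(\eta-E\xi_0).
\]
By the assumption on $a$ and by \eqref{sos} with $s=0$, we have $|\zeta'|^2\le a^2\cD[F_0]$. Apply Lemma~\ref{lem-int} with $\Lambda=b^{-2}X^{-1/2}YX^{-1/2}$, $S=\hat LX^{-1/2}$ and $y=X^{-1/2}p$. Together with \eqref{sos} it yields
\[
|\hat L\xi_0|^2\le4d^2\sum\nolimits_j\omega_js_j|\hat L\xi_{s_j/b^2}|^2\le(2db)^2\sum\nolimits_j\omega_j\cD[F_{s_j/b^2}].
\]
Since $\cD$ is affine in $F$ and \eqref{F} is a convex combination,
\[
\cD[F]\ge\frac1\gamma\Bigl(\frac{|\zeta'|^2}a+\frac{|\hat L\xi_0|^2}{2db}\Bigr)\ge\frac{(|\zeta'|+|\hat L\xi_0|)^2}{\gamma^2}\ge\frac{|\zeta|^2}{\gamma^2}.\qedhere
\]
\end{proof}

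\begin{proof}[Proof of Theorem~\ref{thm1}]
Take $E=0$, $\bar E=0$ and
\begin{equation}\label{hat1}
\begin{gathered}
\hat A=-\tilde A^\top,\qquad\hat C=-\tilde B^\top,\\
\hat B^\top=\begin{bmatrix}M^{1/2}\\-N^{1/2}D^{-1}C\end{bmatrix},\qquad
\hat D^\top=\begin{bmatrix}0\\N^{1/2}D^{-1}\end{bmatrix}.
\end{gathered}
\end{equation}
Then $X=\Sigma\gg0$ and $Y=\Xi$ solve the equations of Proposition~\ref{prp}, because $\hat L^\top\hat L=\Sigma M\Sigma+V^\top NV$. The inequality $\hat D^\top\Sigma\hat D\le a^2I$ is equivalent to $N\le a^2D^\top\Sigma^{-1}D$. For $p=x$, $q=Cx+Du$ and $\eta=0$ we have
\begin{equation}\label{dict}
\cD[F]=\cI[F](x,u),\qquad|\zeta|^2=x^\top Mx+u^\top Nu.
\end{equation}

(a) Choose $a>a_0$ and $b>b_0$ with $\gamma=a+2db<1$. The function \eqref{F} satisfies $F(T)=G$ and
\[
\cI[F](x,u)\ge\gamma^{-2}(x^\top Mx+u^\top Nu).
\]
Taking $x=0$ shows that $D^\top FD-N\ge(1-\gamma^2)D^\top FD\gg0$. So $F$ is a subsolution whenever $R\ge-N$ and $Q\ge-M$, and Lemma~\ref{lem-known}(b) applies.

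(b) Take the feedback $u=-V\Sigma^{-1}x$. Then $q=\Sigma\hat C\xi_0$ and $|\hat L\xi_0|^2=x^\top Mx+u^\top Nu$. Hence \eqref{sos} reads
\[
\cI[(\Sigma+s\Xi)^{-1}](x,u)=s(x^\top Mx+u^\top Nu)+O(s^2)\qquad(s\downarrow0).
\]
Put $\bar P=\Sigma^{-1}-\Sigma^{-1}\Xi\Sigma^{-1}$. Adding the coefficients of $s^0$ and $s^1$, and using \eqref{square}, we find for this feedback that
\[
\cI[\bar P](x,u)=x^\top Mx+u^\top Nu\le\cI[P](x,u).
\]
As $\bar P(T)=P(T)$, Lemma~\ref{lem-known}(a) gives $\bar P\ge P$. Thus $D^\top\bar PD-N\gg0$. It follows that $D^\top\Sigma^{-1}D-N\gg0$ and $\Sigma-\Xi\gg0$, that is, $a_0<1$ and $b_0<1$.

Assertion (c) is proved in Example~\ref{ex3}.
\end{proof}

\begin{remark}
Theorems~\ref{thm2} and~\ref{thm3} need the solution at one benchmark. There are three natural choices.

(i) In the setting of Theorem~\ref{thm1}, the triple $(0,0,G)$ has the solution $\Sigma^{-1}$, by \eqref{sos} with $s=0$ and \eqref{dict}. Theorem~\ref{thm3} then characterizes solvability for all $R,Q\le0$ through linear equations alone.

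(ii) Any subsolution $F$ is the exact solution for a lower triple $(R,Q_F,F(T))$, with $Q_F$ read off from \eqref{ric}. Condition \eqref{du} makes $\varphi I$ a subsolution for the control weight $-\alpha\varphi D^\top D$. So it corresponds to $\rho=0$ at an explicit benchmark, which Theorem~\ref{thm2} lowers further by any $\rho<(a+2db)^{-2}$.

(iii) An arbitrary triple $(R,Q,G)$ is the point $\rho=1$ for the benchmark $(R_++I,Q_+,G_+)$ and the direction $(R_-+I,Q_-,G_-)$, where $\pm$ denotes positive and negative parts. Here the benchmark equation is nonlinear, but it is definite and so always solvable. In this way Theorem~\ref{thm3} describes the whole of $\svb$.
\end{remark}

\section{Moment expansion}

This section proves \eqref{main} and \eqref{rate}. For $0\le\rho<\rho_*$, let $P^\rho$ and $K^\rho$ be the matrices in \eqref{ric} for the weights $(R-\rho N,Q-\rho M,G-\rho H)$. Put $\sigma=1/\rho_*$. We first identify \eqref{rec} with a sequence of moments.

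\begin{lemma}\label{lem-mom}
For almost every $t$ there are bounded Hilbert space operators $\Gamma,\cL,\cJ,\cM$ with $\|\cL\|^2\le\sigma$ and $\|\cM\|^2\le\sigma$ such that, at time $t$,
\begin{equation}\label{mom}
X_j=\Gamma^*(\cL\cL^*)^j\Gamma,\qquad Z_j=\cJ^*(\cM^*\cM)^j\cJ\qquad(j\ge0),
\end{equation}
and, for $0\le\rho<\rho_*$,
\begin{equation}\label{res}
P-P^\rho=\rho\,\Gamma^*(I-\rho\cL\cL^*)^{-1}\Gamma,\qquad
(K^\rho)^{-1}=\cJ^*(I-\rho\cM^*\cM)^{-1}\cJ.
\end{equation}
\end{lemma}

\begin{proof}
Start \eqref{state} at $x(t)=y$ with $u=\Theta x+K^{-1/2}v$, where $v$ is adapted and square-integrable on $[t,T]$. Define $\Gamma$ and $\cL$, with values in the product of the corresponding $L^2$ spaces, by
\[
\Gamma y+\cL v=\bigl(M^{1/2}x,\;N^{1/2}u,\;H^{1/2}x(T)\bigr).
\]
By It\^o's formula and \eqref{square}, the cost \eqref{cost} over $[t,T]$ with the lowered weights equals
\[
y^\top P(t)y+\|v\|^2-\rho\|\Gamma y+\cL v\|^2.
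\]
The identity \eqref{square} for $P^\rho$ shows that its minimum over $v$ is $y^\top P^\rho(t)y$. Taking $y=0$ and letting $\rho\uparrow\rho_*$ gives $\|\cL\|^2\le\sigma$. Carrying out the minimization gives the first formula in \eqref{res}. This part holds for every $t<T$.

Since $K^\rho$ is nonincreasing in $\rho$, for almost every $t$ we have $K^\rho(t)>0$ for all $\rho<\rho_*$. Fix such a $t$ and evaluate the matrices there. For $e\in\R^k$ and controls $v_1,\dots,v_m$ set
\[
\cM(e,v_1,\dots,v_m)=\bigl(N^{1/2}K^{-1/2}e,\;(\Gamma D_iK^{-1/2}e+\cL v_i)_{i=1}^m\bigr).
\]
By the first part, minimizing the quadratic form of $I-\rho\cM^*\cM$ over the $v_i$ leaves
\[
e^\top K^{-1/2}\bigl(K-\rho N-\si D_i^\top(P-P^\rho)D_i\bigr)K^{-1/2}e=e^\top K^{-1/2}K^\rho K^{-1/2}e\ge0.
\]
Hence $\|\cM\|^2\le\sigma$. The Schur complement formula now gives the second identity in \eqref{res}, with $\cJ e=(K^{-1/2}e,0,\dots,0)$.

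Finally, let $\Delta=P-P^\rho$ and $L^\rho=B^\top\Delta+\si D_i^\top\Delta(C_i+D_i\Theta)+\rho N\Theta$. At $u=\Theta x+v$, the left side of \eqref{square} for $P^\rho$ and the lowered weights is
\[
v^\top K^\rho v-2v^\top L^\rho x-x^\top\bigl(\dot\Delta+\Phi(\Delta,\Theta)+\rho M+\rho\Theta^\top N\Theta\bigr)x.
\]
Its minimum over $v$ is zero, so
\[
\dot\Delta+\Phi(\Delta,\Theta)+\rho(M+\Theta^\top N\Theta)+(L^\rho)^\top(K^\rho)^{-1}L^\rho=0,\qquad\Delta(T)=\rho H.
\]
The operators $\Gamma$ and $\cJ$ are bounded uniformly in $t$, so \eqref{res} expands $\Delta$ and $(K^\rho)^{-1}$ into power series converging in $L^\infty$. Insert these into the integrated form of the last equation and into $K^\rho(K^\rho)^{-1}=I$. The coefficients then satisfy \eqref{rec}, which proves \eqref{mom}.
\end{proof}

We also need to turn \eqref{dual} into an inequality for the forward system.

\begin{lemma}\label{lem-inv}
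If a Lipschitz function $F\gg0$ satisfies \eqref{dual} for some $\gamma>0$, then $\Pi=F^{-1}$ satisfies, for all $x$ and $v$,
\[
x^\top\dot\Pi x+2x^\top\Pi(\hat Ax+\hat Bv)+\si|\Pi^{1/2}(\hat C_ix+\hat D_iv)|^2+|Ex+\bar Ev|^2\le\gamma^2|v|^2.
\]
\end{lemma}

\begin{proof}
Take $p=\Pi x$, $q_i=\Pi(\hat C_ix+\hat D_iv)$ and $\eta=Ex+\bar Ev$. The left side then equals $2v^\top\zeta-\cD[F]$. This is at most $2v^\top\zeta-\gamma^{-2}|\zeta|^2\le\gamma^2|v|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
By \eqref{mom}, $X_1\le\sigma X_0$ and $Z_1\le\sigma Z_0$. Thus $a$ and $b$ exist, and the first inequality in \eqref{main} holds.

For the second, suppose first that $H>0$, so that $X_0\gg0$. Take
\begin{gather*}
\hat A=A+B\Theta,\qquad\hat B=BK^{-1/2},\qquad\hat C_i=C_i+D_i\Theta,\qquad\hat D_i=D_iK^{-1/2},\\
E=\begin{bmatrix}M^{1/2}\\N^{1/2}\Theta\end{bmatrix},\qquad
\bar E=\begin{bmatrix}0\\N^{1/2}K^{-1/2}\end{bmatrix}.
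\end{gather*}
With $X=X_0$ we have $\hat L=K^{-1/2}L_0$ and $Y=X_1$. Proposition~\ref{prp} therefore applies with any constants larger than $a$ and $b$. By Lemma~\ref{lem-inv}, for each $\gamma>a+2db$ there is a Lipschitz function $\Pi$ with $\Pi(T)=H$ and
\[
\cI[\Pi](x,u)+x^\top Mx+u^\top Nu\le\gamma^2(u-\Theta x)^\top K(u-\Theta x).
\]
Subtract $\rho$ times this inequality from \eqref{square}. If $\rho\gamma^2<1$, we see that $P-\rho\Pi$ is a subsolution for the lowered weights; its constraint follows by taking $x=0$. Hence $\rho_*\ge\gamma^{-2}$, as required.

For general $H\ge0$, replace $H$ by $H+\eps I$, which does not increase the margin. Then $X_0$ and $L_0$ become $X_0+\eps X'$ and $L_0+\eps L'$, where $X'\gg0$ and $L'$ are bounded and independent of $\eps$. Let $Y'$ solve the equation of $X_1$ with $L'$ in place of $L_0$, and choose $c$ with $Y'\le cX'$. By Young's inequality and Lemma~\ref{lem-known}(a), the new $X_1$ is at most
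\[
(1+\sqrt\eps)X_1+(\eps^2+\eps^{3/2})Y'\le\max\bigl\{(1+\sqrt\eps)b^2,\;c(\eps+\sqrt\eps)\bigr\}(X_0+\eps X').
\]
So the new constants satisfy $\limsup b_\eps\le b$ and $a_\eps\to a$ as $\eps\to0$. This proves \eqref{main}. Optimality is shown in Example~\ref{ex2}.
\end{proof}

To prove Theorem~\ref{thm3} we apply Theorem~\ref{thm2} again, at a benchmark very close to the boundary. This forces one of the spectral measures in Lemma~\ref{lem-mom} to have mass near $\sigma$. As in the error analysis of the Lanczos method, a Chebyshev polynomial then detects that mass.

\begin{proof}[Proof of Theorem~\ref{thm3}]
Monotonicity in $n$ is clear. By \eqref{mom}, inequality \eqref{hankel} holds whenever $r\sigma\le1$, so $\rho_*\le\rho_n$. We may assume $\rho_*<\rho_n$. Put $c=(2d+1)^2$. Then $\rho_n\le\rho_1\le c\rho_*<\infty$, and after rescaling the direction we may assume $\rho_n=1$. Write $\sigma=\cosh^2\tau$ with $\tau>0$. We must show that
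\begin{equation}\label{goal}
n\tau\le16\log(2d+1).
\end{equation}
For $n\le3$ this follows from $\cosh\tau\le2d+1$, so let $n\ge4$.

\emph{Step 1: a benchmark near the boundary.}
Let $\mu$ range over the spectral measures of $\cL\cL^*$ at the vectors $\Gamma y$ and of $\cM^*\cM$ at the vectors $\cJ e$, for $t$ outside a null set. These measures are carried by $[0,\sigma]$. Since \eqref{hankel} holds for $r=1$, each of them satisfies
\begin{equation}\label{test}
\int(1-s)\,g(s)^2\,\md\mu\ge0\qquad\text{for all real polynomials $g$ of degree less than $n$}.
\end{equation}
Let $h>0$ and $z=\sigma+h$. We claim that
\begin{equation}\label{claim}
\int\frac{\md\mu}{(z-s)^3}\le\kappa\int\frac{\md\mu}{(z-s)^2}\ \text{ for all these }\mu
\quad\Longrightarrow\quad ch\kappa\ge1.
\end{equation}
By the Cauchy--Schwarz inequality, the hypothesis also holds with the exponents $(2,1)$ in place of $(3,2)$. Take the weights at $\rho=1/z$ as a new benchmark. Its margin is $\rho_*-\rho=h/(\sigma z)$. By Lemma~\ref{lem-mom}, its matrices $X_0,X_1,Z_0,Z_1$ are
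\[
-\partial_\rho P^\rho,\qquad-\tfrac12\partial_\rho^2P^\rho,\qquad(K^\rho)^{-1},\qquad\partial_\rho(K^\rho)^{-1}.
\]
By \eqref{res}, their quadratic forms are the integrals of
\[
(1-\rho s)^{-2},\qquad s(1-\rho s)^{-3},\qquad(1-\rho s)^{-1},\qquad s(1-\rho s)^{-2}
\]
against the respective measures $\mu$. As $s/(1-\rho s)\le\sigma z/(z-s)$, the new benchmark has $a^2,b^2\le\sigma z\kappa$. Now \eqref{main} gives $\sigma z/h\le c\,\sigma z\kappa$, which is \eqref{claim}.

\emph{Step 2: the mass near $\sigma$.}
Let $\ell=2\lfloor(n-1)/3\rfloor+1$, so that $\ell\ge3$ and $\ell\ge n/2$. Let $\chi$ be the polynomial of degree $(\ell-1)/2$ defined by
\[
\chi(\cos^2\phi)=\frac{\sin\ell\phi}{\sin\phi},\qquad\text{equivalently}\qquad\chi(\cosh^2\phi)=\frac{\sinh\ell\phi}{\sinh\phi}.
\]
On $[0,1]$ we have $(1-s)\chi^2\le1$ and $\chi^2\le\ell^2$. Hence $(z-s)\chi^2\le1+\ell^2(z-1)$ there, and
\[
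(1-s)\chi^6\le\bigl(1+\ell^2(z-1)\bigr)^2(z-s)^{-2}.
\]
Put $\eps=\sinh^2(\tau/2)$. The function $(s-1)\chi^6$ increases on $[1,\infty)$ and equals $\eps^{-2}\sinh^6(\ell\tau/2)$ at $s=1+\eps$. So \eqref{test} with $g=\chi^3$ yields
\[
\mu\bigl((1+\eps,\sigma]\bigr)\le\vartheta\int\frac{\md\mu}{(z-s)^2},\qquad
\vartheta:=\frac{\eps^2\bigl(1+\ell^2(z-1)\bigr)^2}{\sinh^6(\ell\tau/2)}.
\]

\emph{Step 3: conclusion.}
Since $\sigma-1=\sinh^2\tau\ge4\eps$, we have $z-s\ge3\eps$ for $s\le1+\eps$. Also $z-s\ge h$ on $[0,\sigma]$. The hypothesis of \eqref{claim} therefore holds with $\kappa=(3\eps)^{-1}+\vartheta h^{-3}$. Choose $h=2\eps/c$. Then \eqref{claim} gives $\vartheta\ge4\eps^2/(3c^3)$, while $c\ge9$ gives $z-1\le\frac{19}{18}\sinh^2\tau$. With $y=\ell\tau$ and $\ell\sinh(y/\ell)\le3\sinh(y/3)$, we obtain
\[
\sinh^3(y/2)\le c^{3/2}(1+\ell^2\sinh^2\tau)\le c^{3/2}\bigl(1+9\sinh^2(y/3)\bigr)\le\tfrac94(2d+1)^3\me^{2y/3}.
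\]
Suppose $y>8\log(2d+1)$. Then $\sinh^3(y/2)\ge\frac19\me^{3y/2}$, and so
\[
\me^{5y/6}\le\tfrac{81}4(2d+1)^3\le(2d+1)^6,
\]
a contradiction. Thus $n\tau\le2y\le16\log(2d+1)$, which is \eqref{goal}.

The solvability criterion follows from \eqref{rate}, because $c_{n,d}\to1$ and solvability is equivalent to $\rho<\rho_*$. The last assertion is shown in Example~\ref{ex4}.
\end{proof}

\begin{remark}
The number $16$ has not been optimized. We do not know whether the logarithmic dependence on $d$ in \eqref{rate} is optimal, nor the best coefficient in Theorem~\ref{thm1}(a) within the interval $[2d-2,2d]$.
\end{remark}

\section{Examples}

The first example compares Theorem~\ref{thm1} with \eqref{du}. The other three prove the sharpness assertions. Throughout, $m=1$.

\begin{example}\label{ex1}
For a constant $r>0$, minimize $\E\{|x(T)|^2-r\int_0^T|u|^2\,\md t\}$ subject to
\[
\md x_1=(x_2+u_1)\,\md t+u_1\,\md w_t,\qquad\md x_2=u_2\,\md t+u_2\,\md w_t.
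\]
Here $B=D=G=I$, $C=Q=0$, and $\lambda_\alpha=-1-(1-\alpha)^{-1}\le-2$. So \eqref{du} requires $r\le\me^{-2T}$, even if $\alpha$ depends on time as in~\cite{Du15}.

In Theorem~\ref{thm1} take $N=rI$ and $M=0$. With $\tau=T-t$,
\[
V=\Sigma=\me^\tau\begin{bmatrix}1+\tau^2&-\tau\\-\tau&1\end{bmatrix}.
\]
Its largest eigenvalue lies between $\me^\tau(1+\tau^2)$ and $\me^\tau(2+\tau^2)$. Lemma~\ref{lem-known}(a) gives $\Xi\le\bigl(r\int_0^\tau\me^s(2+s^2)\,\md s\bigr)\Sigma$. Hence $a_0^2,b_0^2\le r\me^T(2+T^2)$ and $a_0^2\ge r\me^T(1+T^2)$. The Riccati equation is thus
\[
\text{solvable if }\ r<\frac{\me^{-T}}{25(2+T^2)},\qquad\text{and unsolvable if }\ r\ge\frac{\me^{-T}}{1+T^2}.
\]

Theorem~\ref{thm1}(a) alone need not improve on \eqref{du} for particular data. In the scalar problem of~\cite[Example~4.3]{Du13} it allows $r$ up to about $0.055$, against $0.076$ there and the exact value $0.1586$. Theorem~\ref{thm3} converges to the exact value in every case.
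\end{example}

\begin{example}\label{ex2}
We prove optimality in Theorem~\ref{thm2}. The construction uses widely separated time scales, a familiar device for testing error bounds in model reduction. Fix $\bar a,\bar b>0$ and a small $\eps>0$. Put $g_j=(-1)^j(\bar a+2j\bar b)$ for $0\le j\le d$. For $1\le j,l\le d$ let $c_j=g_j-g_{j-1}$, $\lambda_j=\eps^j$, and
\[
\Lambda=\diag(\lambda_j),\quad\psi=\bigl(\sqrt{2\lambda_j}\bigr)_j,\quad\beta=\bigl(c_j\sqrt{\lambda_j/2}\bigr)_j,\quad
H=\Bigl(\frac{2\sqrt{\lambda_j\lambda_l}}{\lambda_j+\lambda_l}\Bigr)_{j,l},
\]
where $\psi$ is a row and $\beta$ a column. Then
\[
\Lambda H+H\Lambda=\psi^\top\psi,\qquad\beta^\top H+\bar a\psi=\psi\Omega,\qquad
\Omega:=\diag\Bigl(\bar a+\sum_l\frac{c_l\lambda_l}{\lambda_l+\lambda_j}\Bigr)_j.
\]
As $\eps\to0$, we have $H\to I$ and $\Omega_{jj}\to\frac12(g_{j-1}+g_j)=(-1)^j\bar b$.

Take $k=1$, $C=D=0$, $B=\beta$, $A=-\Lambda-\bar a^{-1}\beta\psi$, and the benchmark
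\[
R=1,\qquad G=\diag\bigl(-2/(\bar ac_j)\bigr),\qquad Q=\bar a^{-2}\psi^\top\psi-A^\top G-GA.
\]
Its solution is $P\equiv G$, with $K=1$, $\Theta=\psi/\bar a$ and $A+B\Theta=-\Lambda$. In the direction $(\bar a^2,0,H)$ we get $X_0\equiv H$, $L_0=\psi\Omega$ and $a=\bar a$. The constant matrix $\Omega H\Omega\ge0$ solves the differential equation of $X_1$, so $X_1\le\Omega H\Omega$. Hence $b\le\bar b+o(1)$ as $\eps\to0$, uniformly in $T$.

Now fix $\eps$ and let $\dot x=-\Lambda x+\beta$, $x(0)=0$. This is the state for $u=\Theta x+1$. As $t\to\infty$ we have $\psi x+\bar a\to\bar a+\sum_jc_j=g_d$, so
\begin{equation}\label{gain}
\lim_{T\to\infty}\frac1T\int_0^T(\psi x+\bar a)^2\,\md t=(\bar a+2d\bar b)^2.
\end{equation}
This average is at most $\|\cL\|^2\le1/\rho_*$, where $\cL$ is the operator in the proof of Lemma~\ref{lem-mom} at $t=0$. Running the construction with a slightly smaller $\bar b$ proves the assertion.
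\end{example}

\begin{example}\label{ex3}
We prove Theorem~\ref{thm1}(c) in dimension $d+1$. Given $0\le\kappa<2d$, choose $\bar a,\bar b>0$ with $\bar a+\kappa\bar b<1<\bar a+2d\bar b$. Keep the notation of Example~\ref{ex2}, and let $e=(1,0,\dots,0)^\top\in\R^{1+d}$. Take
\begin{gather*}
D=I,\quad B=-(0,\psi)^\top e^\top,\quad C=-\bar a^{-1}e\,(0,\beta^\top),\quad A=\diag(0,\Lambda)+BC,\\
G^{-1}=\diag(1,H),\qquad N=\bar a^2ee^\top,\qquad M=0.
\end{gather*}
Substitution shows that $\Sigma\equiv\diag(1,H)$, $V=-\bar a^{-1}e\,(0,\psi\Omega)$ and $\Xi=\diag(0,X_1)$. So $a_0=\bar a$ and $b_0=b$. For small $\eps$ we therefore have $a_0+\kappa b_0<1$ for every $T$.

Suppose that the triple $(-N,0,G)$ has a solution $P$. Then $P\gg0$. By \eqref{square} and \eqref{dict}, $P$ satisfies \eqref{dual} with $\gamma=1$ for the coefficients \eqref{hat1}. With the constant input $v=(0,e)$, the system
\[
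\md\xi=(\hat A\xi+\hat Bv)\,\md t+(\hat C\xi+\hat Dv)\,\md w_t,\qquad\xi(0)=0,
\]
has the solution $\xi=\bigl(\int_0^t(\psi x+\bar a)\,\md w,\;x\bigr)$, with $x$ as in \eqref{gain}. Lemma~\ref{lem-inv} and It\^o's formula give
\[
\int_0^T(\psi x+\bar a)^2\,\md t\le\E\,\xi(T)^\top G^{-1}\xi(T)\le T.
\]
For large $T$ this contradicts \eqref{gain}. So no coefficient below $2(d+1)-2$ is admissible.
\end{example}

\begin{example}\label{ex4}
We prove the last assertion of Theorem~\ref{thm3}. By taking direct sums it suffices to treat $d=k=1$. Consider the system
\[
\dot x=-\tfrac12x+Bu,\qquad B(t)^2=1-t/T,
\]
with the benchmark $(1,0,0)$ and the direction $(0,1,1)$. Then $X_0=Z_0=1$, $Z_j=0$ for $j\ge1$, and
\[
X_{j+1}(t)=\int_t^T\me^{t-s}B(s)^2\sum_{l=0}^jX_l(s)X_{j-l}(s)\,\md s.
\]
By induction, $X_j-\mathsf c_jB^{2j}\to0$ uniformly on $[0,T]$ as $T\to\infty$, where $\mathsf c_j$ are the Catalan numbers. By \eqref{mom}, $\rho_*^jX_j\le1$. Since $\mathsf c_j^{1/j}\to4$, it follows that $\limsup_{T\to\infty}\rho_*\le\frac14$.

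The $\mathsf c_j$ are the moments of $4\cos^2\phi$ under the measure $\frac2\pi\sin^2\phi\,\md\phi$ on $(0,\pi)$. The $n$th orthogonal polynomial of this distribution is $\sin((2n+1)\phi)/\sin\phi$, with largest zero $s^*=4\cos^2\frac\pi{2n+1}\ge1$. By Gauss quadrature, the matrix $(\mathsf c_{j+l}-r\mathsf c_{j+l+1})_{j,l<n}$ is positive definite for $0\le r<1/s^*$.

Fix such an $r$. On $[0,3T/4]$ we have $\frac14\le B^2\le1$, so \eqref{hankel} holds there for large $T$. For the problem restricted to $[3T/4,T]$ we have $a=0$ and $b\le\frac12$. Its margin is at least $1$ by \eqref{main}, so \eqref{hankel} holds on that interval too. Consequently
\[
\liminf_{T\to\infty}\frac{\rho_n}{\rho_*}\ge\frac4{s^*}=\cos^{-2}\frac\pi{2n+1}.
\]
\end{example}

\end{document}
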